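# Dropouts Decouple the Encoders: Joint Convergence of Collaborative Edge Sensing with Near-Optimal Dependence on Availability

Claude

*Autonomous unpublished manuscript*

## Abstract

The joint convergence theorem for CREWS, a split-learning framework for WiFi sensing, has non-vanishing error terms and deteriorates as any receiver becomes rare. We show that the same gradient updates, with suitable learning rates and replay weight, converge to stationarity under the same assumptions. If receiver $k$ of $K$ is available with probability $p_k$, the encoder error after $T$ rounds is $\tilde O(\Gamma/\sqrt T)$, where
$$\Gamma=\frac1K\Big(\sum_kp_k^{3/2}+\sqrt{\textstyle\sum_kp_k}\Big).$$
For equal probabilities, this replaces the coefficient $p^{-1/2}$ of the CREWS bound, and the coefficient $p^{1/2}$ of stochastic block descent, by $p^{3/2}+\sqrt{p/K}$. A lower bound shows that $\Gamma$ is optimal up to logarithms for every availability vector. The main tool is a descent lemma showing that random dropouts force the encoders to be weakly coupled, although nothing is assumed about their interaction.

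## 1 Introduction

Collaborative WiFi sensing places an encoder at each receiver and an aggregator at a server. Links are unreliable, so a training round involves only a random subset of the encoders. The CREWS framework of Chen, Zhou, Huang and Li [1] trains such a system by split learning with replay of cached features. Its main theorem bounds the time-averaged squared gradients of the aggregator and the encoders.

That theorem leaves two difficulties. First, its bound does not tend to zero, and its encoder part grows like $1/p_{\min}$. Second, smoothness is assumed one block at a time, while all present blocks move together. The proof in [1] treats the blocks separately, but their interaction matters. Take 16 always-present scalar encoders and the noiseless loss $\frac{L_2}2(\sum_k\theta_k)^2$. The permitted learning rate $1/(4L_2)$ multiplies $\sum_k\theta_k$ by $-3$ in every round.

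The usual remedies are to assume joint smoothness or to move one block at a time. Neither uses the fact that the loss of a round ignores the absent receivers. We show that this fact limits how strongly the encoders can interact, which permits much longer simultaneous steps. Our contributions are as follows.

- We derive an availability-weighted joint descent inequality from blockwise smoothness and bounded noise (Lemma 1).
- We remove both error floors from the theorem of [1] and replace its encoder coefficient $\sqrt{\bar p}/p_{\min}$ by $\Gamma$ (Theorem 1).
- We show that using replay as a control variate makes the leading term of the whole joint error shrink with the mean availability (Theorem 2).
- We prove that no stochastic first-order method improves on $\Gamma$ by more than logarithms (Theorem 3).

## 2 Related Work

### 2.1 Split Learning with Missing Participants

VAFL [2] analyzes asynchronous training with stale embeddings. LASER-VFL [3] obtains an $O(T^{-1/2})$ rate with missing feature blocks, assuming joint smoothness. X-VFL [4] treats missing features with SGD-type and variance-reduced methods, and Beznosikov et al. [5] handle partial participation through a saddle-point reformulation. Our question is how the rate depends on availability when only blockwise smoothness is given.

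### 2.2 Block Methods and Lower Bounds

Dang and Lan [6] need only blockwise smoothness because they update one random block per step. Hogwild! [7] and the parallel coordinate descent of Richtárik and Takáč [8] are the closest precedents for the idea that sparse losses permit parallel steps. Both concern convex problems. We assume neither convexity nor a smoothness bound for the individual subset losses in the encoder parameters.

We borrow several tools. That separate regularity implies joint regularity, with a logarithmic loss at integer orders, goes back to Bernstein (see [9]). Our sum over scales is the classical inverse-approximation argument [10]. Theorem 2 uses the PAGE estimator [11]. The lower bound adapts the chains of Carmon et al. [12] and the rarely revealed link of Arjevani et al. [13]. The new ingredients are the availability weights in Lemma 1 and a chain that stays hard after averaging over dropouts.

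## 3 Motivation and Problem Formulation

### 3.1 Collaborative Training under Dropouts

The parameters $\Theta=(\phi,\theta_1,\dots,\theta_K)$ comprise the aggregator and the encoders. Rounds $\xi_0,\xi_1,\dots$ are i.i.d. Each contains a data sample and an available set $S$. As in [1], receiver $k$ belongs to $S$ independently with probability $p_k>0$. Write $\bar p$ and $p_{\min}$ for the mean and minimum of these probabilities.

The nominal loss $\mathcal L(\Theta;\xi)$ depends on $\Theta$ only through $\phi$ and $(\theta_k)_{k\in S}$. The objective is $\mathcal F=\mathbb E\mathcal L$. Both functions are continuously differentiable, $\nabla\mathcal F=\mathbb E\nabla\mathcal L$, and $\mathcal F(\Theta_0)-\mathcal F^*\le\Delta$, where $\mathcal F^*=\inf\mathcal F$.

### 3.2 Problem Definition

The error measure of [1] is $G_\phi+G_\theta$, where
$$G_\phi=\|\nabla_\phi\mathcal F\|^2,\qquad G_\theta=\frac1K\sum_{k=1}^K\|\nabla_{\theta_k}\mathcal F\|^2 .$$
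A bar denotes the expected average over $\Theta_0,\dots,\Theta_{T-1}$. Throughout, $C$, $c$ and the constants in $O(\cdot)$ are positive and universal.

**Assumption 1.** The following hold at every $\Theta$.

(i) *Blockwise smoothness.* With the other blocks fixed, $\mathcal F$ is $L_1$-smooth in $\phi$ and $L_2$-smooth in each $\theta_k$.

(ii) *Aggregator noise.* $\mathbb E\|\nabla_\phi\mathcal L-\nabla_\phi\mathcal F\|^2\le\sigma_\phi^2$. The replay gradient $g^{\rm rep}$, if used, obeys the same bound and may be biased.

(iii) *Encoder noise.* $\mathbb E[\|\nabla_{\theta_k}\mathcal L\|^2\mid k\in S]\le\sigma_\theta^2+2\|\nabla_{\theta_k}\mathcal F\|^2$.

These conditions follow from Assumption 1 of [1], as it is used in that paper's proofs, with
$$\sigma_\phi^2=\sigma_B^2+\sigma_1^2,\qquad\sigma_\theta^2=\sigma_B^2+2\sigma_2^2 .$$
Here $\sigma_B,\sigma_1,\sigma_2$ are its noise, subset-bias and participation-bias constants. Condition (iii) is derived in its Appendix C.4. We do not need its complementarity condition.

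## 4 Design and Analysis of Simultaneous Training

### 4.1 Joint Smoothness from Dropouts

Call the aggregator block $0$ and set $p_0=1$. Put $\varsigma^2=\sigma_\phi^2/L_1+\sigma_\theta^2/L_2$. For a displacement $h=(h_0,\dots,h_K)$, let $\nu_0=\sqrt{L_1}\|h_0\|$ and $\nu_k=\sqrt{L_2}\|h_k\|$ for $k\ge1$, and define
$$Q_r(h)=\Big(\sum_{k=0}^K\sqrt{p_k}\,\nu_k\Big)^2+r\sum_{k=0}^K\nu_k^2 .$$

**Lemma 1 (Availability-Weighted Descent).** Under Assumption 1, for all $\Theta$, $h$ and $r\ge\max\{1,\log(K+1)\}$,
$$\big|\mathcal F(\Theta+h)-\mathcal F(\Theta)-\langle\nabla\mathcal F(\Theta),h\rangle\big|\le Cr^2Q_r(h)+Ce^{-r}\big(\mathcal F(\Theta)-\mathcal F^*+\varsigma^2\big).$$

The proof is in Appendix A. It perturbs the blocks independently, which changes the mean of $\mathcal F$ little by blockwise smoothness. A round sees few blocks, so it cannot distinguish this perturbation from one containing a large common shift along $h$. Hence $\mathcal F$ is close to a heavily smoothed function along $h$.

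### 4.2 Training Procedure

From now on, with $C_0$ a sufficiently large universal constant, let
$$r=\log\big(16(K+1)T^2(1+\varsigma^2/\Delta)\big),\qquad\tilde L_i=C_0r^3L_i .$$

**Algorithm 1 (Simultaneous Training with Replay).** For $t=0,\dots,T-1$:

1. If $\sum_{k\in S_t}\sqrt{p_k}>rK\Gamma$, skip the round.
2. Otherwise choose a replay gradient and a weight $0\le\lambda_t\le\lambda_0\le1$, and update simultaneously:
$$\phi\leftarrow\phi-\eta_\phi\big(\nabla_\phi\mathcal L(\Theta_t;\xi_t)+\lambda_tg_t^{\rm rep}\big),\qquad\theta_k\leftarrow\theta_k-\eta_\theta\nabla_{\theta_k}\mathcal L(\Theta_t;\xi_t)\quad(k\in S_t).$$

Step 2 is the update analyzed in [1]. As in that analysis, the periodic parameter alignment is omitted. With probability at least $1-1/T$, no round is skipped.

### 4.3 Convergence Analysis

**Theorem 1 (Joint Convergence).** Under Assumption 1, if $\eta_\phi\le1/\tilde L_1$ and $\eta_\theta\le1/(K\Gamma\tilde L_2)$, then
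$$\eta_\phi\bar G_\phi+K\eta_\theta\bar G_\theta\le C\Big[\underbrace{\frac\Delta T}_{\text{initial gap}}+\underbrace{\eta_\phi\lambda_0^2\sigma_\phi^2}_{\text{replay bias}}+\underbrace{\tilde L_1\eta_\phi^2\sigma_\phi^2+\tilde L_2(K\Gamma\eta_\theta)^2\sigma_\theta^2}_{\text{variance}}\Big].\tag{1}$$
In particular, choose
$$\frac1{\eta_\phi}=\tilde L_1+\sigma_\phi\sqrt{\frac{\tilde L_1T}\Delta},\qquad\frac1{K\Gamma\eta_\theta}=\tilde L_2+\sigma_\theta\sqrt{\frac{\tilde L_2T}\Delta},\qquad\lambda_0^2\sigma_\phi^2\le\frac\Delta{\eta_\phi T}.$$
Then the same run satisfies both
$$\bar G_\phi=O\bigg(\frac{\tilde L_1\Delta}T+\sigma_\phi\sqrt{\frac{\tilde L_1\Delta}T}\bigg),\qquad\bar G_\theta=\Gamma\cdot O\bigg(\frac{\tilde L_2\Delta}T+\sigma_\theta\sqrt{\frac{\tilde L_2\Delta}T}\bigg).\tag{2}$$

The proof is in Appendix B. Both errors vanish, and $p_{\min}$ does not appear. The table compares the coefficients of $\sigma_\theta\sqrt{L_2\Delta/T}$ for equal probabilities, with tuned learning rates and without logarithms.

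| Analysis | Encoder floor | Coefficient |
|---|---|---|
| Bound stated in [1] | $2\sigma_2^2$ | $p^{-1/2}$ |
| One random encoder per round, as in [6] | none | $p^{1/2}$ |
| The same, drawn among those present | none | $p+\sqrt{p/K}$ |
| **Theorems 1 and 3** | none | $p^{3/2}+\sqrt{p/K}$ |

The number of rounds needed for a small target error scales with the square of the coefficient. The exponent $3/2$ arises as follows. A step moves about $pK$ encoders, and Lemma 1 discounts their interaction by $p$. The effective smoothness is therefore $(1+p^2K)L_2$, while the noise per encoder is $p\sigma_\theta^2$.

**Replay as a Control Variate.** The aggregator term in (2) does not benefit from dropouts. However, [1] also assumes that each sample loss is $L_1$-smooth in $\phi$, which implies
$$\mathbb E\|\nabla_\phi\mathcal L(\phi,\theta;\xi)-\nabla_\phi\mathcal L(\phi',\theta;\xi)\|^2\le L_1^2\|\phi-\phi'\|^2.\tag{3}$$
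Let $\sigma^2=\sigma_\phi^2+\sigma_\theta^2$ and $\hat L=(\bar p+1/K)\tilde L_2$. For a batch size $b\le T$, set $\eta=1/(2L_1\sqrt b+2\hat Lb)$.

**Algorithm 2.** Initialize $g$ as the mean of $\nabla_\phi\mathcal L$ over $b$ rounds. Then run $T$ stages, each of one of two types.

- *Encoder stage, with probability $1/(2b)$.* Average each encoder gradient over $b$ fresh rounds, counting absences as zero. Update all encoders with learning rate $2b\eta/K$. Recompute $g$ from $b$ further rounds.
- *Aggregator stage, otherwise.* Set $\phi^+=\phi-\eta g$. Evaluate the features of one fresh round at both aggregators, and add $\nabla_\phi\mathcal L(\phi^+,\theta;\xi)-\nabla_\phi\mathcal L(\phi,\theta;\xi)$ to $g$.

**Theorem 2 (Joint Convergence with a Control Variate).** Under Assumption 1 and (3), Algorithm 2 uses at most $3T$ rounds in expectation. For a suitable $b$, averaging over stages,
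$$\bar G_\phi+\bar G_\theta=O\bigg(\frac{(L_1+\hat L)\Delta+\sigma^2}T+\Big(\frac{L_1\Delta\sigma}T\Big)^{2/3}+\sigma\sqrt{\frac{(\bar p+1/K)\tilde L_2\Delta}T}\bigg).$$

The $T^{-1/2}$ term of the joint error is now free of $L_1$ and carries the factor $\sqrt{\bar p+1/K}$.

## 5 Optimality of the Availability Coefficient

We use the stochastic first-order model, as in [13]. In round $t$, a possibly randomized algorithm sees $S_t$, submits up to $B$ points simultaneously, and receives $\nabla\mathcal L(\cdot\,;\xi_t)$ at each. It may store and combine these gradients arbitrarily, and it outputs any point $\hat\Theta$ after $T$ rounds.

**Theorem 3 (Lower Bound).** Fix any $K$, $B$ and $p_1,\dots,p_K\in(0,1]$. Suppose that $L_2\Delta\le p_{\min}^2\sigma_\theta^2$ and $T\ge K^3\sigma_\theta^2/(L_2\Delta)$. In sufficiently high dimension, there is a distribution over instances satisfying Assumption 1 on which every algorithm has
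$$\mathbb E\,G_\theta(\hat\Theta)\ge\frac{c\,\Gamma}{\log(eK)}\;\sigma_\theta\sqrt{\frac{L_2\Delta}T}.$$

The proof is in Appendix C. The hard losses do not depend on $\phi$. They satisfy (3), and they meet the noise and bias conditions of [1] with $\sigma_1=0$ and $\sigma_B,\sigma_2\le\sigma_\theta$.

## 6 Conclusion

The CREWS updates converge without an error floor, and $\Gamma$ is their best possible encoder coefficient up to logarithms. The objective itself depends on the $p_k$, so this does not say that losing receivers yields a better classifier.

Our lower bound concerns the encoder term in the stated high-noise regime. The exact logarithms, the optimal joint rate under (3), and the effect of parameter alignment remain open.

## Appendix A. Proof of the Descent Lemma

Rescale the blocks so that $L_1=L_2=1$, and subtract a constant so that $\mathcal F^*=0$. Regard $0$ as a member of every $S$. Then $\nu_k=\|h_k\|$, and every block satisfies
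$$\mathbb E\|\nabla_k\mathcal L\|^2\le p_k\big(\varsigma^2+2\|\nabla_k\mathcal F\|^2\big).\tag{4}$$
Ignore the blocks with $h_k=0$. Write
$$n=K+1,\quad U=\sqrt{\mathcal F(\Theta)}+\varsigma,\quad\nu=\sum_k\nu_k,\quad f(t)=\mathcal F(\Theta+th).$$
Note that $\nu^2\le nQ_1$.

### A.1 Growth Bounds

Blockwise smoothness and $\mathcal F\ge0$ give $\|\nabla_k\mathcal F\|^2\le2\mathcal F$. Thus $\sqrt{\mathcal F}$ is 1-Lipschitz in each block. With $\|X\|_1=\sum_k\|X_k\|$, we get
$$\sqrt{\mathcal F(\Theta+X)}\le\sqrt{\mathcal F(\Theta)}+\|X\|_1 .$$
Integrate along a segment and use (4) and Minkowski's inequality. For every deterministic $X$,
$$\big(\mathbb E|\mathcal L(\Theta+X)-\mathcal L(\Theta)|^2\big)^{1/2}\le2\|X\|_1(U+\|X\|_1)\le U^2+3\|X\|_1^2.\tag{5}$$

Since $\nabla_k\mathcal L$ vanishes when $k\notin S$, Cauchy–Schwarz gives $\|\nabla_k\mathcal F\|^2\le p_k\mathbb E\|\nabla_k\mathcal L\|^2$. If $p_k\le1/2$, then (4) implies $\|\nabla_k\mathcal F\|\le\varsigma$ everywhere. Moving first the blocks with $p_k>1/2$ and then the others yields
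$$0\le f(t)\le2U^2+4Q_1t^2+U\nu|t|.\tag{6}$$

### A.2 Approximation by a Gaussian Convolution

**Lemma 2.** For all $u\ge1$ and $v>0$, there are functions $R_0,R_1,R_2$ such that
$$f(t)=f(0)+R_0(t)+\mathbb ER_1(t+vZ)+R_2(t),\qquad Z\sim N(0,1).$$
They satisfy $|R_0|\le4v^2Q_u$, $|R_1|\le\sqrt2M$ and $|R_2|\le e^{-u}M$, where
$$M(t)=U^2+24nQ_u(t^2+v^2).$$

*Proof.* Let $A=\sum_k\sqrt{p_k}\nu_k$ and $w_k=\frac14\min\{\nu_k/(A\sqrt{p_k}),\,1/u\}$. Then
$$\sum_kp_kw_k\le\tfrac14,\qquad4uw_k\le1,\qquad\sum_k\nu_k^2/w_k\le4Q_u .$$
Call $S$ *good* if $\sum_{k\in S}w_k\le1$. Independence and $e^x\le1+2x$ on $[0,1]$ give $\mathbb E\exp(4u\sum_{k\in S}w_k)\le e^{2u}$. Hence $S$ is bad with probability at most $e^{-2u}$.

Let $Y\sim N(0,\Sigma)$ be independent of $\xi$, with $\Sigma=\operatorname{diag}(2v^2/w_k)$. Define
$$X(t,y)=\big((t+y_k)h_k\big)_k,\qquad\delta(t,y)=\mathcal L(\Theta+X(t,y))-\mathcal L(\Theta).$$
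Put $R_0(t)=f(t)-f(0)-\mathbb E\delta(t,Y)$. Integrating out one centered $Y_k$ at a time and using the blockwise smoothness of $\mathcal F$ gives
$$|R_0|\le\tfrac12\sum_k\nu_k^2\operatorname{Var}Y_k\le4v^2Q_u .$$

We also have $\mathbb E\|X(t,Y)\|_1^2\le8nQ_u(t^2+v^2)$. Apply (5) conditionally on $Y$. It gives $\mathbb E|\delta(t,Y)|\le M(t)$. With Cauchy–Schwarz, it also gives the claimed bound for $R_2(t)=\mathbb E[\mathbf 1_{\rm bad}\,\delta(t,Y)]$.

For good $S$, let $\Sigma_S=\Sigma-v^2\mathbf 1_S\mathbf 1_S^\top$. This rank-one modification satisfies
$$\frac{\det\Sigma_S}{\det\Sigma}=1-\frac12\sum_{k\in S}w_k\ge\frac12 .$$
So $0\prec\Sigma_S\preceq\Sigma$, and the density of $Y^S\sim N(0,\Sigma_S)$ is at most $\sqrt2$ times that of $Y$. Therefore $R_1(t)=\mathbb E[\mathbf 1_{\rm good}\,\delta(t,Y^S)]$ obeys $|R_1|\le\sqrt2M$.

Given $\xi$, the vector $Y$ has the law of $Y^S+vZ\mathbf 1_S$ with $Z$ independent. The loss ignores the blocks outside $S$, so we may replace $\mathbf 1_S$ by the all-ones vector. Thus $\mathbb E[\mathbf 1_{\rm good}\,\delta(t,Y)]=\mathbb ER_1(t+vZ)$. ∎

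### A.3 Summation over Scales

Fix an even Schwartz function $\kappa$ whose Fourier transform equals 1 on $[-1,1]$ and vanishes outside $[-2,2]$. For any kernel $\chi$, write $\chi_s(x)=\chi(x/s)/s$. Let $f_j=\kappa_{2^j}*f$ for $j\in\mathbb Z$.

With $s=2^j$ and $i\in\{1,2\}$, we have
$$(f_j-f_{j+1})^{(i)}=s^{-i}\chi_s*f,\qquad\chi=(\kappa-\kappa_2)^{(i)} .$$
The transform $\hat\chi$ is smooth and supported in $\{\frac12\le|\omega|\le2\}$. In particular, $\chi$ annihilates constants.

Apply Lemma 2 with $u=u_j=64(r+|j|)$ and $v=s\sqrt u$. Let $\Phi$ be the $N(0,u)$ density. The transform of $\chi*\Phi$ is $\hat\chi(\omega)e^{-u\omega^2/2}$, whose derivatives up to order four are at most $Cu^4e^{-u/8}$. Fourier inversion gives
$$|(\chi*\Phi)(x)|\le\frac{Cu^4e^{-u/8}}{1+x^4}.$$
The term $R_1$ contributes $(\chi*\Phi)_s*R_1$ to $\chi_s*f$. For $t\in[0,1]$,
$$M(t-sx)\le C(U^2+nQ_u)(1+s^2)(u+x^2).$$
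Adding the contributions of $R_0$, $R_1$ and $R_2$, we obtain on $[0,1]$
$$|\chi_s*f|\le Cs^2uQ_u+Cu^5e^{-u/8}(1+s^2)(U^2+nQ_u)\le Cs^2\big(u_jQ_{u_j}+e^{-r-|j|}U^2\big).\tag{7}$$
The last step uses $u^5e^{-u/8}\le Ce^{-4r-4|j|}$ and $n\le e^r$.

Let $J=\lceil3r\rceil$. The following bounds hold on $[0,1]$.

**Fine scales.** The derivative $f'$ is continuous with polynomial growth, so $f_j'\to f'$ as $j\to-\infty$. Also $u_jQ_{u_j}\le C(1+|j|)^2rQ_r$. Summing (7) with $i=1$ over $j<0$ gives
$$|f'-f_0'|\le C(rQ_r+e^{-r}U^2).$$

**Intermediate scales.** For $0\le j<J$ we have $u_j\le Cr$. Summing (7) with $i=2$ gives
$$|f_0''-f_J''|\le C(r^2Q_r+e^{-r}U^2).$$

**Coarsest scale.** By (6), $2^{-J}\le e^{-2r}$ and $U\nu\le U^2+nQ_1$,
$$|f_J''|\le C\big(4^{-J}U^2+Q_1+2^{-J}U\nu\big)\le C(Q_1+e^{-r}U^2).$$

Together these give $|f'(t)-f'(0)|\le C(r^2Q_r+e^{-r}U^2)$ for $t\in[0,1]$. Integrating over $t$ proves Lemma 1. ∎

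## Appendix B. Convergence Analysis

### B.1 Notation and Auxiliary Bounds

Let $\Lambda=K\Gamma\le2K$ and $a=\max_{k\ge1}\sqrt{p_k}$. Independence gives
$$\mathbb E\exp\Big(a^{-1}\sum_{k\in S}\sqrt{p_k}\Big)\le\exp\Big(2a^{-1}\sum_{k\ge1}p_k^{3/2}\Big).$$
Since $r\ge2$, we have $r\Lambda\ge2\sum_{k\ge1}p_k^{3/2}+ra$. A round is therefore skipped with probability at most $e^{-r}\le1/(16T^2)$.

Let $I$ indicate that the round is kept, and let $g_k=\nabla_k\mathcal L$. Write $\sigma_{(k)}$ for $\sigma_\phi$ if $k=0$ and for $\sigma_\theta$ otherwise. Given the past, Cauchy–Schwarz yields
$$\|\mathbb E[(1-I)g_k]\|^2\le e^{-r}p_k\big(\sigma_{(k)}^2+2\|\nabla_k\mathcal F\|^2\big).$$
Hence
$$-\langle\nabla_k\mathcal F,\mathbb E[Ig_k]\rangle\le-\tfrac58\|\nabla_k\mathcal F\|^2+e^{-r}p_k\sigma_{(k)}^2.\tag{8}$$

We also use the discrete Grönwall inequality. For nonnegative numbers,
$$d_{t+1}+a_t\le(1+C/T)d_t+z\ \ (0\le t<T)\quad\Longrightarrow\quad\sum_{t<T}a_t\le e^C(d_0+Tz).\tag{9}$$

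### B.2 Contribution of the Aggregator

Let $h=\Theta_{t+1}-\Theta_t$. Young's inequality gives
$$-I\lambda_t\langle\nabla_\phi\mathcal F,g^{\rm rep}\rangle\le\tfrac14G_\phi+\lambda_0^2\|g^{\rm rep}-\nabla_\phi\mathcal F\|^2 .$$
With (8) and Assumption 1(ii), this yields
$$\mathbb E\langle\nabla_\phi\mathcal F,h_0\rangle\le\eta_\phi\big(-\tfrac38\mathbb EG_\phi+(\lambda_0^2+e^{-r})\sigma_\phi^2\big),\qquad\mathbb E\|h_0\|^2\le8\eta_\phi^2(\sigma_\phi^2+\mathbb EG_\phi).$$

### B.3 Contribution of the Encoders

In a kept round, Cauchy–Schwarz over $k\in S$ gives
$$\Big(\sum_{k\ge1}\sqrt{p_k}\|g_k\|\Big)^2\le r\Lambda\sum_{k\ge1}\sqrt{p_k}\|g_k\|^2 .$$
Consequently,
$$Q_r(h)\le3rL_1\|h_0\|^2+2rL_2\eta_\theta^2\sum_{k\ge1}(\Lambda\sqrt{p_k}+1)\|g_k\|^2 .$$
We have $p_k\le\Lambda$, $\sum_{k\ge1}p_k^{3/2}\le\Lambda$ and $\sum_{k\ge1}p_k\le\Lambda^2$. By Assumption 1(iii),
$$\mathbb E\sum_{k\ge1}(\Lambda\sqrt{p_k}+1)\|g_k\|^2\le2\Lambda^2\sigma_\theta^2+4\Lambda K\,\mathbb EG_\theta .$$

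### B.4 Proof of Theorem 1

The skipping errors in (8), multiplied by the learning rates, total at most
$$e^{-r}(\eta_\phi\sigma_\phi^2+\eta_\theta\Lambda^2\sigma_\theta^2)\le e^{-r}(1+\Lambda)\varsigma^2\le2\Delta/T .$$
The last term of Lemma 1 is at most $C(\mathcal F-\mathcal F^*+\Delta)/T$.

For $C_0$ large enough, the conditions on the learning rates bound the gradient-dependent part of $Cr^2\,\mathbb EQ_r(h)$ by $\frac18\mathbb E(\eta_\phi G_\phi+K\eta_\theta G_\theta)$. With $d_t=\mathbb E\mathcal F(\Theta_t)-\mathcal F^*$, Lemma 1 therefore gives
$$d_{t+1}+\tfrac14\mathbb E(\eta_\phi G_\phi+K\eta_\theta G_\theta)\le\Big(1+\frac CT\Big)d_t+\frac{C\Delta}T+\eta_\phi\lambda_0^2\sigma_\phi^2+\tilde L_1\eta_\phi^2\sigma_\phi^2+\tilde L_2\Lambda^2\eta_\theta^2\sigma_\theta^2 .$$
Now (9) proves (1). The stated parameters make each term in the bracket of (1) at most $\Delta/T$, which proves (2). ∎

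### B.5 Proof of Theorem 2

A stage uses at most two rounds in expectation, and initialization uses $b\le T$. Define
$$\mathcal E=\|g-\nabla_\phi\mathcal F\|^2,\qquad V=\mathcal F-\mathcal F^*+b\eta\,\mathcal E .$$

In an encoder stage, the averaged gradients $\hat g_k$ are unbiased and satisfy $\frac1K\sum_k\mathbb E\|\hat g_k\|^2\le2G_\theta+\sigma^2/b$. Cauchy–Schwarz gives $Q_r(h)\le r(K\bar p+1)L_2\sum_k\|h_k\|^2$. Since $2b\eta\hat L\le1$, Lemma 1 yields
$$\mathbb E\mathcal F^+\le\mathcal F-b\eta G_\theta+\tfrac12\eta\sigma^2+\frac CT(V+\Delta).$$
The recomputed estimate has $\mathbb E\mathcal E^+\le\sigma^2/b$.

In an aggregator stage, smoothness in $\phi$ and (3) yield
$$\mathcal F^+\le\mathcal F-\frac\eta2G_\phi+\frac\eta2\mathcal E-\frac\eta2(1-L_1\eta)\|g\|^2,\qquad\mathbb E\mathcal E^+\le\mathcal E+L_1^2\eta^2\|g\|^2 .$$
The coefficient of $\|g\|^2$ in the resulting bound on $\mathbb EV^+$ is nonpositive, because $L_1\eta+2bL_1^2\eta^2\le1$.

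Average over the two types of stage. The reset contributes $-\eta\mathcal E/2$, which cancels the positive multiple of $\mathcal E$. Thus
$$\mathbb EV^++\frac\eta4(G_\phi+G_\theta)\le\Big(1+\frac CT\Big)V+\frac{C\Delta}T+\frac{3\eta\sigma^2}{4b}.$$
Since $\mathbb EV_0\le\Delta+\eta\sigma^2$ and $b\le T$, inequality (9) gives
$$\bar G_\phi+\bar G_\theta=O\Big(\frac{(L_1\sqrt b+\hat Lb)\Delta}T+\frac{\sigma^2}b\Big).$$
The theorem follows on taking
$$b=\max\Big\{1,\Big\lfloor\min\big\{T,\ (\sigma^2T/(L_1\Delta))^{2/3},\ (\sigma^2T/(\hat L\Delta))^{1/2}\big\}\Big\rfloor\Big\}.\qquad∎$$

## Appendix C. Proof of the Lower Bound

### C.1 Reduction to Equal Availabilities

Sort the probabilities in decreasing order. Choose $n$ to maximize $np_n^{3/2}+\sqrt{np_n}$, call the maximum $\Xi$, and put $p=p_n$. Then $p_k^{3/2}\le\Xi/k$ and $p_k\le\Xi^2/k$ for every $k$, so
$$K\Gamma\le2\Xi\log(eK).\tag{10}$$

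Only the first $n$ receivers are used. Call receiver $k$ *active* if $k\in S$ and an independent coin of probability $p/p_k$, included in the data, succeeds. Receivers are then active independently with probability $p$. There are two cases.

- **Coupled case, $np^2\ge2$.** Here $np^{3/2}\ge\Xi/2$. We build one chain. Its odd and even links belong to two disjoint groups of $n'=\lfloor n/2\rfloor$ receivers. Each group has $\mu=n'p\ge1/2$ active members on average.
- **Separate case, $np^2<2$.** Here $\sqrt{np}\ge\Xi/3$. We build $n$ independent chains, each with all its links belonging to one receiver.

### C.2 Construction of a Chain

Fix $N\ge K$ and $q\in(0,1/N]$. Let $\psi$ be smooth and nondecreasing, equal to 0 on $(-\infty,\frac12]$ and to 1 on $[1,\infty)$. Define
$$\Upsilon(s,t)=\int_{-\infty}^{2\psi(s)-t}\psi(x)\,dx-2\psi(s).$$
Direct differentiation shows the following.

- $\Upsilon\ge-2$, $\Upsilon(1,0)\le0$, and the first and second derivatives of $\Upsilon$ are bounded.
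- Both first derivatives are nonpositive, and $\partial_t\Upsilon=-1$ when $s\ge1\ge t$.
- $\Upsilon$ and its gradient vanish when $s\le\frac12$ and $t\ge-\frac12$.

For $m\in\mathbb R^N$, with $m_0=1$ and $\zeta(x)=\psi(2|x|)$, let
$$\vartheta_i=\prod_{l\ge i}(1-\zeta(m_l)),\qquad H=\sum_{i=1}^N\Upsilon(m_{i-1},m_i),\qquad D=\sum_{i=1}^N\Upsilon(m_{i-1},m_i)\,\vartheta_i .$$
Then $\|\nabla H\|\le C\sqrt N$, and $H$ is $C$-smooth because its Hessian is tridiagonal with bounded entries.

We claim that $\|\nabla D\|\le C$. Term $i$ of $D$ and its gradient vanish unless $m_{i-1}>\frac12$ and $|m_l|<\frac12$ for all $l\ge i$. At most one index qualifies, and $\Upsilon$ is bounded there. Since $\zeta\ge0$ has bounded second derivative, $\zeta'^2\le C\zeta$. The claim follows from
$$\|\nabla\vartheta_i\|^2\le C\sum_{l\ge i}\zeta(m_l)\prod_{l'\ge i,\,l'\ne l}(1-\zeta(m_{l'}))\le C .$$

Each receiver of the chain has a parameter $y_k\in(\mathbb R^d)^N$, initially zero. The hidden directions $b_1,\dots,b_N$ are independent, and $b_i$ is uniform on $\{\pm d^{-1/2}\}^d$ inside the $i$-th factor. They are orthonormal.

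Set $\gamma=1/512$, and choose $R=C\sqrt N$ so that $\gamma R\ge\sup\|\nabla H\|+\sqrt N$. Define
$$\rho(y)=\frac y{\|y\|}\int_0^{\|y\|}\big(1-\psi(x/2R)\big)\,dx,\qquad\rho(0)=0 .$$
This map is the identity for $\|y\|\le R$. It is 1-Lipschitz, is bounded by $2R$, and has second derivative at most $C/R$. Let $\omega$ be the Huber function with $\omega(0)=0$ and $\nabla\omega(y)=\gamma y\min\{1,R/\|y\|\}$.

Each round includes an independent coin $\beta\sim\mathrm{Bernoulli}(q)$. The loss of the chain is
$$\ell=\sum_{k\text{ active}}\omega(y_k)+H(m)+\Big(\frac\beta q-1\Big)D(m),\qquad m_i=\sum_{k\text{ active owner of link }i}\langle\rho(y_k),b_i\rangle .$$
The term with $D$ has mean zero. The bounds above give three facts.

1. $\mathbb E\ell$ is $Cp$-smooth in each $y_k$.
2. $\mathbb E[\|\nabla_{y_k}\ell\|^2\mid k\text{ active}]\le C(N+1/q)\le2C/q$.
3. The initial gap of $\mathbb E\ell$ is at most $2N$ in the coupled case and $2Np$ in the separate case.

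### C.3 Auxiliary Lemmas

Let $e_k=\mathbb E[\nabla_{y_k}\ell\mid k\text{ active}]$, so that $\nabla_{y_k}\mathbb E\ell=pe_k$. Call a chain *unfinished* at a point if $|\langle\rho(y_k),b_N\rangle|<1/(4K)$ for all its receivers. In that event $m_N<1$ for every active set.

**Lemma 3 (Unfinished Chains Have Large Gradients).** If the chain is unfinished, then $\sum_k\|e_k\|^2\ge cn$ in the coupled case and $\|e_k\|\ge\frac12$ in the separate case.

*Proof.* If some $\|y_k\|>R$, then $\|e_k\|\ge\sqrt N\ge\sqrt K$ and we are done. Otherwise, for every owner $k$ of link $i$,
$$\langle e_k,b_i\rangle\le\gamma\langle y_k,b_i\rangle-\Pr(m_{i-1}\ge1>m_i\mid k\text{ active}).\tag{11}$$
In the separate case, take the first $i$ with $\langle y_k,b_i\rangle<1$. The right side is then at most $\gamma-1$.

In the coupled case, let $c_0=1/64$ and suppose that $\sum_k\|e_k\|^2\le c_0^2n'/16$. We show by induction that $\Pr(m_i\ge1)\ge c_0$ for all $i$, which is impossible at $i=N$. The statement holds for $i=0$.

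Suppose it holds for $i-1$ and fails for $i$. For the owners $k$ of link $i$, put
$$x_k=\Pr(m_i<1\mid k\text{ active}),\qquad z_k=x_k+\langle e_k,b_i\rangle/c_0,\qquad Z=\sum_{k\text{ active}}z_k .$$
The variable $m_{i-1}$ depends only on the other group. So (11) gives $\gamma\langle y_k,b_i\rangle\ge c_0z_k$, and hence $\gamma m_i\ge c_0Z$.

The number $A$ of active owners has $\mathbb EA^2\le\mu^2+\mu\le3\mu^2$. By Cauchy–Schwarz,
$$p\sum_kx_k=\mathbb E[A\,\mathbf 1_{m_i<1}]\ge\mu(1-\sqrt{3c_0})\ge\tfrac34\mu .$$
The assumed bound on the $e_k$ now gives $\mathbb EZ\ge\mu/2$ and $\operatorname{Var}Z\le p\sum_kz_k^2\le25\mu/16$. Cantelli's inequality yields
$$\Pr(Z>\mu/4)\ge\frac\mu{25+\mu}\ge\frac1{51}>c_0 .$$
On this event, $m_i\ge c_0/(8\gamma)=1$. This contradicts the failure at $i$. ∎

Set $(\bar M,\bar T)=(1,T)$ in the coupled case and $(\bar M,\bar T)=(np,pT)$ in the separate case.

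**Lemma 4 (Slow Discovery).** If $q\bar T\le N/4$ and $d$ is large enough, then each chain is unfinished at the algorithm's output with probability at least $1/2$.

*Proof.* Call a round *informative* if $\beta=1$ and, in the separate case, the chain's receiver is active. Let $j_t$ count the informative rounds before round $t$. Then $\mathbb Ej_T=q\bar T$, so $\Pr(j_T\ge N)\le1/4$.

Consider the open set where $|m_i|<1/4$ for all $i>j$. There $H-D$ depends only on $m_1,\dots,m_j$, while $H$ and $D$ depend only on $m_1,\dots,m_{j+1}$.

Condition on all available sets, all coins, the algorithm's seed and the other chains. Run the algorithm against a modified oracle that answers round $t$ with $b_i$ replaced by zero for $i>j_{t+1}$. Its queries in round $t$ are independent of the $b_i$ with $i>j_t$. The same holds for its output, regarded as a query at time $T$.

By Chebyshev's inequality and a union bound, all the corresponding inner products satisfy $|\langle\rho(y_k),b_i\rangle|<1/(4K)$, except with probability at most
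$$64K^3R^2N(BT+1)/d .$$
This is at most $1/4$ for large $d$. Outside the exceptional event, the dependence property above shows by induction that the modified and true oracles give identical answers. If also $j_T<N$, the chain is unfinished at the output. ∎

### C.4 Proof of Theorem 3

Let $W=L_2\Delta/(p\bar M)$. The hypotheses give $W\le\sigma_\theta^2$ and $W\bar T\ge K^2\sigma_\theta^2$. Choose
$$N=\Big\lceil\frac{\sqrt{W\bar T}}{\sigma_\theta}\Big\rceil,\qquad q=\frac N{4\bar T},\qquad a=\frac\Delta{2N\bar M},\qquad\epsilon^2=\frac{c'W}N,$$
where $c'$ is a small universal constant. Then $K\le N\le2\sqrt{\bar T}$, so $q\le1/N$. Define
$$\mathcal L=a\sum_{\text{chains}}\ell,\qquad y_k=\epsilon\theta_k/a .$$

By the three facts in Section C.2:

- The initial gap is at most $2N\bar Ma=\Delta$.
- The blockwise smoothness is at most $Cp\epsilon^2/a=2Cc'L_2\le L_2$.
- The second moment of an encoder gradient, given that its receiver is present, is at most $C\epsilon^2/q=4Cc'W\bar T/N^2\le\sigma_\theta^2$.

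Thus Assumption 1 holds for every choice of hidden directions. Lemmas 3 and 4 give
$$\mathbb EG_\theta(\hat\Theta)=\frac{p^2\epsilon^2}K\,\mathbb E\sum_k\|e_k\|^2\ge c\,\frac{np^2}K\,\sigma_\theta\sqrt{\frac W{\bar T}} .$$
The quantity $np^2\sqrt{W/\bar T}$ equals $np^{3/2}\sqrt{L_2\Delta/T}$ in the coupled case and $\sqrt{np}\,\sqrt{L_2\Delta/T}$ in the separate case. In both it is at least $\frac13\Xi\sqrt{L_2\Delta/T}$, and (10) completes the proof. ∎
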